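# A Sharp Worst-Case Controller Order for Linear Systems with Input and Output Constraints and a Regular Disturbance Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtat, Gushchin and Nguyen (arXiv:2112.14123) proposed feedback laws for keeping a joint function of the input and output of a plant between two given curves. Their output feedback theorem requires a strictly minimum-phase plant and the feasibility of linear matrix inequalities. Here these requirements are replaced by the existence of some causal law, with arbitrary memory, that meets the upper bound with a margin $\eta$. The plant is linear, stabilizable and detectable, and the constrained function is convex and coercive. The initial state lies in a convex body and the disturbance in a polytope. The disturbance channel is regular, that is, left invertible and without imaginary zeros. Under these assumptions, an ordinary differential controller of order $O(\eta^{-1/2})$ meets the upper bound with margin $\eta/2$. If the control has at least two components, as in the cited paper, the lower bound can be met as well. The exponent $1/2$ cannot be reduced: for an explicit strictly minimum-phase plant of order three, every locally Lipschitz controller, even a nonlinear and time-varying one, needs order at least $\eta^{-1/2}/8-4$.

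*Keywords:* linear system, input and output constraints, bounded disturbance, output feedback, controller order.

## 1. Introduction

In [1], the method of [2] was extended to simultaneous input and output constraints. The constraints are combined into one variable $\xi$, which must stay between two functions of time. The theorems on linear plants [1, Theorems 2 and 3] have two limitations:

1) output feedback is designed only for strictly minimum-phase plants with a scalar output;
2) the linear matrix inequalities (LMIs) concern one controller structure and do not determine whether the constraints can be met (see Example 2).

On the first point, [3] treats single-input single-output plants of any relative degree, but requires stable internal dynamics. The controllers of [4, 5] relax the output bounds when the input saturates. Necessary and sufficient feasibility conditions are obtained in [6] for a particular barrier-function governor with state feedback and stable zeros.

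On the second point, exact solutions are known, but they are infinite-dimensional in general. In discrete time, the controller state is the set of plant states consistent with the measurements [7, 8]; polytopic approximations are given in [8]. In continuous time, optimal linear peak-to-peak controllers contain delays [9] and can be approximated by rational ones [10]. To the author's knowledge, the order that a nonlinear controller needs to come within a given distance of the best causal law has not been determined.

This paper considers stabilizable and detectable linear plants with a regular disturbance channel, a convex body of initial states, polytopic disturbances and a convex coercive $\xi$. The following results are proved:

1) if any causal law meets the upper bound with margin $\eta$, then a controller of order $O(\eta^{-1/2})$ meets it with margin $\eta/2$, whatever the relative degree and the zeros of the control channel;
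2) with two or more control components, the lower bound costs only $n+2$ more states, where $n$ is the plant order;
3) the exponent $1/2$ is exact in the worst case, already among the plants of [1, Theorem 3], whereas the order stays bounded if the disturbance channel has no zeros.

These are existence results, and no efficient synthesis algorithm is claimed. Regularity of the disturbance channel is not assumed in [1], but it holds in both numerical examples there.

Section 2 states the problem. Section 3 removes the lower bound and reduces the design to storing information about the plant state. Section 4 treats state feedback. Section 5 contains the main results, on output feedback.

The notation is as follows: $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\operatorname{conv}$ is the convex hull. Formula numbers of [1] refer to its arXiv version.

## 2. Problem statement

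Consider the plant
$$
\dot x=Ax+Bu+Df,\qquad y=Lx,\qquad x(0)\in\mathcal X_0,\quad f(t)\in\mathcal F,\tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ is a measurable function, and only $y$ is available to the controller. The goal is
$$
\underline g(t)<\xi(t)<\overline g(t),\qquad \xi=G(y,u,t),\tag{2}
$$
for all $t\ge0$ and all admissible $x(0)$ and $f$. The assumptions are these.

**(a)** The pair $(A,B)$ is stabilizable and the pair $(A,L)$ is detectable.

**(b)** The matrix $\begin{bmatrix}A-\lambda I&D\\L&0\end{bmatrix}$ has full column rank whenever $\operatorname{Re}\lambda=0$. The complex $\lambda$ at which its rank drops are the *zeros of the disturbance channel*.

**(c)** The set $\mathcal X_0$ is compact and convex, with nonempty interior. The set $\mathcal F=\{f:\gamma f\le1,\ \gamma\in\Gamma\}$ is bounded, where $\Gamma$ is a finite set of rows.

**(d)** The function $G$ is convex in $(y,u)$ and tends to $+\infty$ as $|y|+|u|\to\infty$, uniformly in $t$. It is bounded and Lipschitz on every set on which $(y,u)$ is bounded. The functions $\underline g<\overline g$ are bounded and Lipschitz.

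In [1] the disturbance is scalar, the plant input is a sum $u_1+u_2$, and
$$\xi=y^{\rm T}P_1y+p_2u_1^2+p_3(|u_2|+\delta)^2$$
with positive weights, where $y=x$ or $y$ is scalar. This is a case of (d) with $m=2$. For scalar $y$ and $f$, condition (b) says that $L\operatorname{adj}(\lambda I-A)D$ has no imaginary roots.

A *causal law* is any causal map from $y$ to $u$ for which the closed loop has exactly one solution on each interval $[0,T]$, for all admissible $x(0)$ and $f$. The upper bound is *attainable with margin* $\eta>0$ if some causal law gives $\xi(t)\le\overline g(t)-\eta$ almost everywhere on all these solutions. Attainability with some margin is plainly necessary for keeping $\xi$ at a positive distance from the bounds (2).

A *controller of order* $N$ is a system
$$
\dot\chi=Y(\chi,y,t),\qquad u=U(\chi,y,t),\qquad \chi(0)=\chi_0\in\mathbb R^N,\tag{3}
$$
where $Y$ and $U$ are locally Lipschitz on an open set in which the closed-loop solutions remain for all $t\ge0$. The problem is to achieve (2) by a controller (3) of small order, assuming only attainability.

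Below, $c$ denotes positive constants that depend only on the data in (1), on $G$, and on bounds for $|\overline g|$ and its Lipschitz constant. Fix $K$ and $K_o$ such that $A+BK$ and $A_o=A-K_oL$ are Hurwitz.

## 3. Solution method

The lower bound is handled first. The device is a fast rotation with a small integral, as in Nash's twist construction [11].

**Theorem 1.** *Let (a) and (d) hold and $m\ge2$. Suppose that a controller of order $N$ gives bounded signals and $\xi\le\overline g-\eta$. Then a controller of order $N+n+2$ gives bounded signals and*
$$\xi(t)=g_*(t):=\overline g(t)-\tfrac12\min\{\eta,\ \overline g(t)-\underline g(t)\},\qquad t\ge0.$$
*In particular, it achieves (2).*

**Proof.** Let $S$ consist of the first two columns of $I_m$, and let $\Omega$ be the rotation of the plane through a right angle. Feed the given controller with $y-L\Delta$, call its output $u_0$, and put
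$$
u=u_0+K\Delta+\rho S\theta,\qquad
\dot\Delta=(A+BK)\Delta+\rho BS\theta,\qquad
\dot\theta=\omega\rho\,\Omega\theta.\tag{4}
$$
Here $\Delta(0)=0$, $|\theta(0)|=1$, and $\rho>0$ is defined by the equation $G(y,u,t)=g_*(t)$.

The pair $(x-\Delta,u_0)$ is a process of the original closed loop. Hence there is $\delta_0>0$ such that $G(y,u_0+K\Delta,t)\le g_*-\eta/4$ while $|\Delta|\le\delta_0$. By (d), the positive root $\rho$ then exists, is unique and is bounded. By convexity, the slope of $G$ in $\rho$ at the root is at least $\eta/(4\rho)$, so the root is locally Lipschitz in the other variables.

Since $\rho\theta=\omega^{-1}\Omega^{-1}\dot\theta$ and $|\theta|=1$, integration by parts in (4) gives $|\Delta|\le c/\omega$. For large $\omega$ this is less than $\delta_0$, and the solution exists for all $t$. ∎

*Example 1.* The condition $m\ge2$ cannot be dropped. Let $\dot x=x+u+f$, $y=x$, $\mathcal X_0=\mathcal F=[-0.1,0.1]$, $\xi=x^2+u^2$, $\underline g=1/2$ and $\overline g=1$. The law $u=-2x$ gives $\xi\le0.05$.

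Suppose that a continuous $u$ achieves (2) for $x(0)=0$ and $f=0$, say with $u(0)>0$. While $x^2\le1/2$, the control cannot vanish, so $\dot x>1/\sqrt2$. Thus $x$ passes $1/\sqrt2$. After that, $\dot x>x-\sqrt{1-x^2}>0$ and $x$ reaches $1$, which contradicts (2).

**Change of coordinates.** It remains to meet the upper bound. Take an interior point $x_*$ of $\mathcal X_0$ and use the standard observer-based (Youla) parametrization
$$
\dot{\hat x}=A\hat x+Bu+K_or,\qquad r=y-L\hat x,\qquad u=K\hat x+v,\qquad \hat x(0)=x_*.\tag{5}
$$
The error $z=x-\hat x$ does not depend on the control:
$$\dot z=A_oz+Df,\qquad r=Lz,\qquad z(0)\in\mathcal Z_0:=\mathcal X_0-x_*.$$
Fix $R$ such that $|z(t)|\le R-1$ for all admissible data.

Let $\mathcal V$ be the largest subspace of $\ker L$ with $A_o\mathcal V\subset\mathcal V+\operatorname{im}D$. Two standard facts will be used [12, Chapter 4]. A trajectory with $r=0$ on an interval lies in $\mathcal V$ on that interval. Also, there is $F$ such that $Z=A_o+DF$ leaves $\mathcal V$ invariant.

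An eigenvector $z$ of $Z|_{\mathcal V}$ gives a kernel vector $(z,Fz)$ of the matrix in (b). So the eigenvalues of $Z|_{\mathcal V}$ are zeros of the disturbance channel, and none is imaginary. Moreover, $Df\in\mathcal V$ implies $f=0$. Otherwise $z=-(Z|_{\mathcal V})^{-1}Df$ would give a nonzero kernel vector $(z,Fz+f)$ at $\lambda=0$.

Let $P$ be a surjective matrix with kernel $\mathcal V$. Then $PZ=\bar AP$ and $L=\bar LP$ for some $\bar A,\bar L$, and $PD$ has a left inverse $(PD)^+$. Since $A_o$ is Hurwitz, the pair $(Z,D)$ is stabilizable, and so is its quotient $(\bar A,PD)$. After adding a term $F'P$ to $F$, we may therefore assume that $\bar A$ is Hurwitz. Then $Z$ has no imaginary eigenvalues. Let $\Pi_-$ and $\Pi_+$ be its stable and unstable spectral projections.

With $\phi=f-Fz$ and $q=Pz$ we obtain
$$
\dot z=Zz+D\phi,\qquad \dot q=\bar Aq+PD\phi,\qquad r=\bar Lq.\tag{6}
$$
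The vector $w=\operatorname{col}\{\hat x,q\}$ satisfies
$$
\dot w=\mathcal Aw+\mathcal Bv+\mathcal D\phi,\qquad \xi-\overline g(t)=\mathcal G(w,v,t),\tag{7}
$$
where $\mathcal A$ is block triangular and Hurwitz, and $\mathcal G$ is convex in $(w,v)$.

The next statement is the usual shadowing property.

**Lemma 1.** *Let $0<\tau\le1$. Suppose that a finite sequence satisfies $|z_{i+1}-e^{Z\tau}z_i-b_i|\le\tau\delta$ and $|Pz_0-q_0|\le\delta$. Then within distance $c\delta$ of it there is a sequence for which both defects vanish.*

**Proof.** Sum the stable components of the defects forward in time and the unstable components backward. The geometric series give a correction of size $c\delta$. Since $\bar A$ is Hurwitz, $P\Pi_+=0$, so $P\Pi_-$ is surjective. The value $Pz_0$ can thus be corrected by a decaying homogeneous solution of size $c\delta$. ∎

**Histories.** Let $\sigma>0$ be smaller than a suitable constant of type $c$. Choose $\tau=4^{-\nu}\in(\sigma^2/4,\sigma^2]$ with integer $\nu$, and put $t_k=k\tau$.

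A *history* of length $k$ is a list $h=(q_0,\phi_0,\dots,\phi_{k-1})$. Its extension by one value is written $h\phi$. A *trajectory* of $h$ is a solution $z$ of (6) on $[0,t_k]$ with $Pz(0)=q_0$ and $\phi=\phi_i$ on $[t_i,t_{i+1})$. Its *level* is the least $\kappa$ such that $z(0)\in\kappa\mathcal Z_0$ and $\phi+Fz\in\kappa\mathcal F$ throughout. A history is *good* if it has a trajectory of level at most $1-4\sigma$. Prefixes of good histories are good, and their entries are bounded by $c$.

For a set $E$ and a constant $\phi$, consider the solutions $z$ of (6) on $[0,\tau]$ that start in $E$ and satisfy $\phi+Fz\in(1-\sigma)\mathcal F$. Let $\operatorname{Post}(E,\phi)$ be the set of their endpoints. Define
$$
\mathcal E(q_0)=\{z\in(1-\sigma)\mathcal Z_0:Pz=q_0\},\qquad
\mathcal E(h\phi)=\operatorname{Post}(\mathcal E(h),\phi)+\tau^2\mathbb B.
$$

A *memory of dimension* $d$ assigns to every good history a nonempty set $E(h)\subset\mathbb R^n$ and a vector $s(h)$ in a bounded subset of $\mathbb R^d$. It must have the following properties for some $\epsilon\in(0,\tau^2]$.

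**(M1)** $E(q_0)=\mathcal E(q_0)$ and $E(h\phi)\subset\operatorname{Post}(E(h),\phi)$.

**(M2)** If $h,h'$ have equal length and $|s(h)-s(h')|\le3\epsilon$, then $E(h')\subset E(h)+\tau^2\mathbb B$.

**(M3)** The vector $s(q_0)$ is linear in $q_0$, and $s(h\phi)=T_k(s(h),\phi)$ for $h$ of length $k$, with continuous maps $T_k$ from a finite list. If the initial value and all updates have sufficiently small errors, the computed vector stays within $\epsilon$ of $s(h)$, uniformly in $h$.

**Lemma 2.** *Let (a)–(d) hold and let the upper bound be attainable with margin $\eta$. If a memory of dimension $d$ exists, then a controller of order at most $2d+8n+2m$ gives bounded signals and $\xi\le\overline g-\eta+c\sigma$.*

**Proof.** *Step 1. Use of the causal law.* Along its processes, $y$ and $u$ are bounded by (d). Since $\dot{\hat x}=A_o\hat x+Bu+K_oy$, we have $|w|,|v|\le c$. Two admissible processes with the same $r$ on $[0,T]$ have the same $(\hat x,u)$ there. Indeed, the pair $(\hat x,u)$ of one also solves the closed loop of the other, and solutions are unique.

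So if $h$ has a trajectory of level at most $1$, the law determines a process (7) on $[0,t_k]$ that depends only on $h$. Let $w(h)$ be its final state. By Lemma 1, if $\mathcal E(h)\ne\emptyset$, then $h$ has a trajectory of level at most $1-\sigma+c\tau\le1$. For nonempty $E$ put
$$
\mathcal W_k(E)=\operatorname{conv}\{w(h):\ h\text{ has length }k,\ \mathcal E(h)\supset E\}.
$$
This set can only grow when $E$ shrinks.

Let $w\in\mathcal W_k(E)$ and $\operatorname{Post}(E,\phi)\ne\emptyset$. Then there are $v$ with $|v|\le c$ and $w^+$ such that
$$
\begin{gathered}
w^+\in\mathcal W_{k+1}\big(\operatorname{Post}(E,\phi)+\tau^2\mathbb B\big),\\
|w^+-w-\tau(\mathcal Aw+\mathcal Bv+\mathcal D\phi)|\le c\tau^2,\qquad
\mathcal G(w,v,t_k)\le-\eta+c\tau.
\end{gathered}\tag{8}
$$
For $w=w(h)$, take $w^+=w(h\phi)$, let $v$ be the mean of $v(t)$ over the last step, and apply Jensen's inequality. The general case follows by taking convex combinations.

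*Step 2. Measurements.* On $[0,\tau/3]$, the map $(z(0),f)\mapsto r$ is a bounded operator from $\mathbb R^n\times L_2$ to $L_2$. The components of $Pz(0)$ vanish on its kernel, so they lie in the closure of the range of its adjoint. Hence there is a smooth matrix function $W$, supported inside $(0,\tau/3)$, such that
$$\Big|\int W(t-t_k)r(t)\,dt-q(t_k)\Big|\le\tau^2$$
for all admissible data and all $k$.

Given any estimates with $|\hat q_k-q(t_k)|\le2\tau^2$, put
$$
q_0=(1-5\sigma)\hat q_0,\qquad
\phi_k=(1-5\sigma)(PD)^+\Big(\frac{\hat q_{k+1}-\hat q_k}{\tau}-\bar A\hat q_k\Big).\tag{9}
$$
Let $\bar\phi_k$ be the mean of the true $\phi$ over $[t_k,t_{k+1}]$. Then $|\phi_k-(1-5\sigma)\bar\phi_k|\le c\tau$, and $\bar\phi_k+Fz(t_k)$ is within $c\tau$ of $\mathcal F$. The points $(1-5\sigma)z(t_k)$ satisfy the sampled equation (6) with inputs $\phi_k$ up to defects $c\tau^2$. By Lemma 1, each history formed from (9) has a trajectory of level at most $1-5\sigma+c\tau$, and is therefore good.

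*Step 3. Continuous choice of the control.* The controller keeps a model state $\tilde w_k$, a guide in the sense of [13]. Let $\mathcal N_k$ be the set of triples $(w,\phi,s(h\phi))$, where $h\phi$ is good and has length $k+1$, and $w\in\mathcal W_k(E(h))$. The distance between triples is the largest of the three distances between their components. By (M1), relation (8) with $E=E(h)$ supplies a pair $(v,w^+)$ for each triple.

Take a smooth lattice-periodic partition of unity on the space of triples, with supports of diameter at most $\epsilon$. If a support is within $\epsilon$ of some triple of $\mathcal N_k$, choose one such triple and assign its pair to that element of the partition. Assign zero to the other elements. The weighted sum of these pairs defines a map $\Psi_k$, which is bounded and Lipschitz uniformly in $k$.

Let $h\phi_k$ be the actual history and $\tilde s$ the computed value of $s(h\phi_k)$. Put
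$$\tilde w_0=\operatorname{col}\{x_*,q_0\},\qquad (v_k,\tilde w_{k+1})=\Psi_k(\tilde w_k,\phi_k,\tilde s),$$
allowing errors up to $\epsilon$. We show by induction that $\tilde w_k$ is within $\epsilon$ of a point of $\mathcal W_k(E(h))$. For $k=0$ this follows from (M1).

If it holds for $k$, every element with nonzero weight carries a triple $(w',\phi',s(h'\phi'))$ within $2\epsilon$ of the argument of $\Psi_k$. Hence $|s(h'\phi')-s(h\phi_k)|\le3\epsilon$. By (M2) and (M1),
$$
E(h\phi_k)\subset E(h'\phi')+\tau^2\mathbb B\subset\operatorname{Post}(E(h'),\phi')+\tau^2\mathbb B.
$$
All the averaged points $w^+$ therefore lie in the convex set $\mathcal W_{k+1}(E(h\phi_k))$, which completes the induction. Averaging (8) also gives $|v_k|\le c$ and
$$
|\tilde w_{k+1}-\tilde w_k-\tau(\mathcal A\tilde w_k+\mathcal Bv_k+\mathcal D\phi_k)|\le c\tau^2,\qquad
\mathcal G(\tilde w_k,v_k,t_k)\le-\eta+c\tau.\tag{10}
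$$

*Step 4. Differential equations.* Collect $\hat q,s,\tilde w,v$ in a register $\pi$ of dimension at most $d+3n+m$. Steps 2 and 3 define updates $\pi\mapsto\Xi_k(\pi,\hat q_k)$. The map $\Xi_0$ initializes the register, and $\Xi_{k+1}$ produces $v_k$. These maps are uniformly bounded and equicontinuous on bounded sets, and the construction tolerates small errors. So they may be replaced by uniformly bounded Lipschitz maps.

Following the two-register scheme of [14], use on $[t_k,t_{k+1}]$ the equations
$$
\dot\iota=W(t-t_k)r-\omega_3(t)\iota,\qquad
\dot\pi'=\omega_2(t)\big(\Xi_k(\pi,\iota)-\pi'\big),\qquad
\dot\pi=\omega_3(t)(\pi'-\pi),
$$
with zero values at $t=0$. The functions $\omega_2,\omega_3\ge0$ are smooth and $\tau$-periodic, and are supported inside the second and the last third of each step, respectively. The value of $\iota$ in the second third serves as $\hat q_k$. If the integrals of $\omega_2$ and $\omega_3$ over a period are large, all errors are as small as required. Together with (5), there are at most $2d+8n+2m$ states.

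Take $v(t)$ from the register $\pi$. On $[t_{k+2},t_{k+3}]$ it is a convex combination of $v_k$ and $v_{k+1}$, with weights that depend only on $t-t_{k+2}$.

The initial interval needs a separate control. Letting $t\downarrow0$ along the causal law shows that each $y\in L\mathcal X_0$ admits $u$ with $|u|\le c$ and $G(y,u,0)\le\overline g(0)-\eta$. A partition of unity of mesh $\sigma$ then gives a smooth map $u^0(y)$ with $|u^0|\le c$ that satisfies this inequality up to $c\sigma$ within distance $\sigma$ of $L\mathcal X_0$. Apply $u^0(y)$ on $[0,2\tau]$, and pass to $K\hat x+v$ by convex interpolation on $[2\tau,3\tau]$.

Finally, compare (7) with (10). The initial states differ by at most $c\sigma$. The actual inputs differ from the step functions $v_k,\phi_k$ by two terms. One is bounded by $c\sigma$, and the other has an integral over $[0,t]$ bounded by $c\tau$. For $v$ this follows by telescoping, and for $\phi$ from Step 2. Since $\mathcal A$ is Hurwitz, integration by parts gives $|w(t)-\tilde w_k|\le c\sigma$ for $|t-t_k|\le3\tau$. Thus all signals are bounded, and (10) and convexity give $\xi\le\overline g-\eta+c\sigma$. ∎

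## 4. State feedback with constraints on the state and the control

Suppose that the disturbance channel has no zeros. This includes the case $L=I$ with $D$ of full column rank, considered in [1, Theorem 2]. For $L=I$ and the upper bound alone, related results with static feedback are classical [15]. The next theorem serves as a contrast to Section 5.

**Theorem 2.** *Let (a)–(d) hold, let $m\ge2$, and let the disturbance channel have no zeros. If the upper bound is attainable with some positive margin, then a controller of order at most $11n+2m+2$ achieves (2) with bounded signals.*

**Proof.** Here $\mathcal V=0$, so $Z$ is Hurwitz and each history has exactly one trajectory. Put $s(h)=z(t_k)$, $E(h)=\{z(t_k)\}$ and $\epsilon=\tau^2/3$. Properties (M1) and (M2) are immediate, and (M3) follows from the stability of $Z$. Apply Lemma 2 with $d=n$ and small $\sigma$, and then Theorem 1. ∎

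*Example 2.* Let $\dot x=ax+u_1+u_2+f$, $|f|\le\bar f$, and $\xi=x^2+2u_1^2+2(|u_2|+0.1)^2$. Inequalities (14) of [1] can always be met by a large gain. In the notation of [1], with $g_0=\inf\overline g$ and $\bar P=1+2K^2$, inequalities (15) become
$$
2(a+K)+\beta+\frac H{\tau_4}+\frac H{\tau_5}\le0,\qquad H\ge\bar P,\qquad
\frac{g_0\beta}{\bar P}\ge\frac{g_0\tau_4}2+\bar f^2\tau_5.
$$

For $a=0$ they imply $-2K\ge\beta+\bar P^2/(2\beta)\ge\sqrt2(1+2K^2)$, which is impossible. Yet for $\mathcal X_0=\mathcal F=[-0.5,0.5]$ and $\overline g=1$, the law $u_1=-x$, $u_2=0$ gives $\xi\le0.77$. So Theorem 2 applies.

For $a=-1$, $\bar f=0.05$ and $\overline g=0.1+0.9e^{-100t}$, they hold with $K=0$, $H=\beta=1$, $\tau_4=1.5$ and $\tau_5=3$. However, $\xi<1$ implies $|\dot x|\le2.05$. From $x(0)=0.9$ we get $x(0.1)^2>0.48>\overline g(0.1)$, so no control achieves (2).

Thus these LMIs, as printed in the arXiv version, are neither necessary nor sufficient.

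## 5. Output feedback

When zeros are present, the measurements do not determine $z$. Each time instant contributes new linear inequalities on it, and these have to be stored approximately.

**Theorem 3.** *Let (a)–(d) hold and let the upper bound be attainable with margin $\eta\in(0,1]$. Then:*

1) *a controller of order at most $C\eta^{-1/2}$ gives bounded signals and $\xi(t)\le\overline g(t)-\eta/2$ for all $t\ge0$;*
2) *if $m\ge2$, a controller of order at most $C\eta^{-1/2}$ achieves (2) with bounded signals.*

*The constant $C$ depends only on the data in (1), on $G$, and on bounds for $|\overline g|$ and its Lipschitz constant.*

The proof uses a planar version of Dudley's approximation of convex sets [16]. It is applied repeatedly, as in the merge-and-reduce method for data streams [17].

**Lemma 3.** *Let $I$ be an interval of length $\ell\le1$, and let $M,\delta>0$. There are a continuous encoding of bounded functions on $I$, with the uniform norm, by at most $c(1+\sqrt{M\ell/\delta})$ real numbers, and a continuous decoding defined for all such vectors. Their composition $\psi\mapsto\tilde\psi$ satisfies*
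$$
\sup_I(\psi+\beta)\le\sup_I(\tilde\psi+\beta)\le\sup_I(\psi+\beta)+\delta
$$
*for every $C^2$ function $\beta$ with $|\beta'|,|\beta''|\le M$.*

**Proof.** Let $I$ have endpoints $0$ and $\ell$. Put
$$\psi^*(t)=\inf_\beta\big\{\sup_I(\psi+\beta)-\beta(t)\big\},$$
where $\beta$ ranges over the stated class. Then $\psi^*\ge\psi$, and $\sup(\psi^*+\beta)=\sup(\psi+\beta)$ for all such $\beta$. The map $\psi\mapsto\psi^*$ is nonexpansive. The function
$$\varphi(\theta)=\frac{M\ell^2\theta^2/2-\psi^*(\ell\theta)}{2M\ell}$$
is convex and 1-Lipschitz on $[0,1]$.

Let $k=\lceil\sqrt{18M\ell/\delta}\,\rceil$ and $a_j=-1+3j/k$ for $j=0,\dots,k$. Let $\theta_j$ minimize $\varphi(\theta)+(\theta-a_j)^2/2$ on $[0,1]$. The code consists of the pairs $(\theta_j,\varphi(\theta_j))$. It depends continuously on $\varphi$, because the minimizers are unique.

We have $\theta_0=0$ and $\theta_k=1$, and $p_j=a_j-\theta_j$ is a subgradient of $\varphi$ on $[0,1]$ at $\theta_j$. The increments of $\theta_j$ and $p_j$ have a nonnegative product and sum $3/k$, so both lie in $[0,3/k]$. On $[\theta_j,\theta_{j+1}]$ this gives
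$$
0\le\varphi(\theta)-\varphi(\theta_j)-p_j(\theta-\theta_j)\le(p_{j+1}-p_j)(\theta-\theta_j)\le9/k^2.
$$
Decode $\varphi$ as the maximum of these supporting lines and undo the scaling. The result satisfies $\psi^*\le\tilde\psi\le\psi^*+18M\ell/k^2\le\psi^*+\delta$. ∎

**Proof of Theorem 3.** It suffices to construct a memory of dimension at most $c\sigma^{-1/2}$. Lemma 2, with $\sigma$ a small constant multiple of $\eta$, then gives part 1), and Theorem 1 gives part 2).

*Step 1. Blocks.* For integer $i$ and $t\in[i,i+1)$, a trajectory of a history has the form
$$z(t)=e^{Z(t-i)}z(i)+b(t),\qquad b(t)=\int_i^te^{Z(t-t')}D\phi(t')\,dt'.$$
Thus $z(i+1)=e^Zz(i)+b_i$, where $b_i$ is the left limit of $b$ at $i+1$. For integers $1\le a\le i$ put
$$
\zeta_{i,a}=\sum_{l=i-a}^{i-1}e^{Z(i-1-l)}\Pi_-b_l-\sum_{l=i}^{i+a-1}e^{Z(i-1-l)}\Pi_+b_l.
$$
Then $z(i)-\zeta_{i,a}=e^{Za}\Pi_-z(i-a)+e^{-Za}\Pi_+z(i+a)$. So there are constants $c_0,\alpha>0$ such that
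$$
|z(i)-\zeta_{i,a}|\le c_0e^{-\alpha a}\quad\text{whenever }|z(i\pm a)|\le R.\tag{11}
$$
Let $J$ be the least integer with $e^{-\alpha J}\le\tau^3$. Both $J$ and $\nu$ are at most $c\ln(1/\sigma)$.

The elapsed time $[0,t_k)$ will be divided into blocks. A block $I\subset[i,i+1)$ carries functions $\psi_\gamma$, $\gamma\in\Gamma$, which define
$$
\Lambda_I(\zeta)=\max_{\gamma\in\Gamma}\ \sup_{t\in I}\big\{\psi_\gamma(t)+\gamma Fe^{Z(t-i)}\zeta\big\}.
$$
This function is convex and Lipschitz with constant $c$. Each new sampling interval forms a block with $\psi_\gamma=\gamma(\phi+Fb)$. For such a block, $\Lambda_I(z(i))\le\kappa$ means that $\phi+Fz\in\kappa\mathcal F$ on $I$.

Adjacent blocks are *merged* by concatenating their functions. This takes the maximum of their $\Lambda_I$.

A block is *compressed* on the ball $|\zeta-\zeta_0|\le M$ with tolerance $\delta$ as follows. Add $\gamma Fe^{Z(t-i)}\zeta_0$ to $\psi_\gamma$, apply Lemma 3 with $cM$ in place of $M$, and subtract the same term. The block is then described by $c(1+\sqrt{M|I|/\delta})$ numbers, including $\zeta_0$. On the ball, $\Lambda_I$ does not decrease, and it increases by at most $\delta$.

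*Step 2. The schedule.* After each sampling step, perform the following operations.

- For $l=\nu,\nu-1,\dots,0$, check whether the current time is a multiple of $4^{-l}$. If so, merge the blocks in the last interval of length $4^{-l}$. Compress the result on $|\zeta|\le R$ with tolerance $\sigma2^{-l-1}$.
- At an integer time $j$, take every block $[i,i+1)$ whose age $a=j-i$ satisfies $a\le\min\{i,J\}$. Compress it on the ball (11) with tolerance $\sigma/(2a^2)$.

The tolerances applied to the blocks containing any fixed time instant sum to at most $2\sigma$.

Now let $j=\lfloor t_k\rfloor$. The vector $s(h)$ consists of $b(t_k)$, the vectors $b_i$ with $\max\{0,j-2J\}\le i<j$, the codes of the blocks in $[j-2J,t_k)$, and $q_0$ if $j\le2J$. It is padded with zeros to a fixed length.

For each $l\ge1$ there are at most three blocks of length $4^{-l}$, each of size at most $c(1+2^{-l/2}\sigma^{-1/2})$. A stored unit block has size at most
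$$c\big(1+\sigma^{-1/2}(1+a')e^{-\alpha a'/2}\big),\qquad a'=\min\{i,\ j-i,\ J\}.$$
Each value $a'<J$ occurs at most twice, and $a'=J$ occurs at most $2J$ times. Summation gives
$$d\le c(\nu+J+\sigma^{-1/2})\le c\sigma^{-1/2}.$$

The updates are continuous and use only stored data and the new value $\phi_k$. The schedule is eventually periodic. Every stored number is obtained by a bounded number of continuous operations from a bounded number of entries of the history, where these bounds depend on $\sigma$ but not on $k$. Hence $s(h)$ is bounded, and uniform continuity gives (M3) for every $\epsilon>0$.

*Step 3. The sets $E(h)$.* Call a trajectory of $h$ *accepted* if
$$
z(0)\in(1-\sigma)\mathcal Z_0,\qquad |z(i)|\le R,\qquad \Lambda_I(z(i))\le1-\sigma\tag{12}
$$
for all integers $0\le i\le t_k$ and all blocks $I\subset[i,i+1)$ of the current partition. This includes old blocks that are no longer stored. Let $E(h)$ be the set of endpoints of accepted trajectories.

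A good history has a trajectory $z^h$ of level at most $1-4\sigma$. Since $|z^h|\le R-1$, relation (11) shows that it lies in every ball used so far. Therefore $\Lambda_I(z^h(i))\le1-2\sigma$. So $z^h$ satisfies every constraint in (12) with slack at least $\sigma$, and $E(h)\ne\emptyset$.

An accepted trajectory of $h\phi$ also lies in every ball used at the last step. Compression does not decrease $\Lambda_I$ on these balls. So the trajectory satisfies the constraints of $h$ and the uncompressed constraint of the new block. This proves (M1).

*Step 4. Property (M2).* Choose $\epsilon\le\tau^3$ so small that stored codes within $3\epsilon$ of each other decode to functions within $\tau^3$. Let $h,h'$ be as in (M2), and let $z'$ be an accepted trajectory of $h'$. Define $\zeta_0,\dots,\zeta_j$ as follows.

If $j\le2J$, put $\zeta_i=z'(i)$ for all $i$. If $j>2J$, put $\zeta_i=z^h(i)$ for $i<j-J$ and $\zeta_i=z'(i)$ for $i\ge j-J$. In the second case, apply (11) with $i=j-J$ and $a=J$ to both histories. It involves only stored vectors $b_l$, and gives
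$$|z^h(j-J)-z'(j-J)|\le c\tau^3.$$

In both cases the sequence $\zeta_i$ satisfies the recursion of $h$, the condition $P\zeta_0=q_0$ and the constraints (12) of $h$, all up to $c\tau^3$. Lemma 1 with unit step gives an exact trajectory of $h$ that violates (12) by at most $c\tau^3$. Its endpoint is within $c\tau^3$ of $z'(t_k)$, because $b(t_k)$ is stored.

Take the convex combination of this trajectory with $z^h$, giving $z^h$ the weight $c\tau^3/\sigma$. The result is accepted, and its endpoint is within $c\tau^3/\sigma\le c\sigma\tau^2\le\tau^2$ of $z'(t_k)$. This proves (M2) and the theorem. ∎

*Example 3.* Consider the plant
$$
\begin{gathered}
\dot x_1=x_1+u_1+u_2+f,\qquad \dot x_2=-x_2+f,\qquad \dot x_3=-2x_3+f,\\
y=6x_1-33x_2+28x_3,\qquad |x(0)|\le\tfrac14,\qquad |f|\le1.
\end{gathered}\tag{13}
$$
The control channel has transfer function $6/(\lambda-1)$ and stable zero dynamics, so it is strictly minimum-phase. The disturbance channel has transfer function
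$$\frac{(\lambda-5)(\lambda-10)}{(\lambda-1)(\lambda+1)(\lambda+2)}.$$
Impose constant bounds on the output and the input through
$$
\xi=\max\{|y|/60,\ |u_1|+|u_2|\},\qquad \overline g=\tfrac{25}{16}+2\eta,\qquad 0<\eta\le1,\tag{14}
$$
with any constant $\underline g<\overline g$. Assumptions (a)–(d) hold, and the constant $C$ of Theorem 3 can be taken independent of $\eta$. The next theorem shows that the least controller order for this problem grows exactly as $\eta^{-1/2}$.

**Theorem 4.** *For the problem (13), (14):*

1) *the upper bound is attainable with margin $\eta$;*
2) *every controller (3) that gives $\xi\le\overline g$ has order $N\ge\dfrac1{8\sqrt\eta}-4$.*

**Proof.** Call a motion with $u=0$ and $y=0$ *invisible*. Since $LD=1$, these motions form a two-dimensional space. It is spanned by $f=e^{\lambda t}$, $x=(\lambda I-A)^{-1}De^{\lambda t}$ with $\lambda=5$ and $\lambda=10$. Put $\Theta=\frac15\ln\frac94$. Checking the two basis motions shows that every invisible motion satisfies
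$$
x_1(t)=\tfrac9{16}f(t-\Theta),\qquad t\ge\Theta.\tag{15}
$$

1) Two admissible motions with the same $y$ and $u$ on $[0,t]$ differ by an invisible motion with $|f|\le2$. For $t\ge\Theta$, their values $x_1(t)$ differ by at most $9/8$, by (15). For $t\le\Theta$ they differ by at most $e^\Theta/2+2(e^\Theta-1)<1$, since $e^\Theta<1.2$. So the midpoint $\bar x_1(t)$ of the interval of consistent values satisfies $|x_1-\bar x_1|\le9/16$.

At the multiples of $\eta/6$ set $u_1=-(\frac{25}{16}+\eta)\operatorname{sign}\bar x_1$ and $u_2=0$, and hold these values. We have $|\dot x_1|<6$ while $|x_1|\le2$. If $x_1\le\frac9{16}$ at the start of a step, then $x_1\le\frac9{16}+\eta$ throughout it. If $x_1>\frac9{16}$ at the start, then $\bar x_1>0$, so $\dot x_1\le x_1-\frac9{16}-\eta$ and the same bound is preserved.

By symmetry, $|x_1|\le\frac9{16}+\eta$ at all times. Also $|x_2|\le1$ and $|x_3|\le\frac12$. Hence $|y|<60$ and $\xi\le\overline g-\eta$.

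2) Every admissible closed-loop process satisfies
$$
|x_1(t)|\le\tfrac9{16}+2\eta.\tag{16}
$$
Otherwise, continuing with $f=\operatorname{sign}x_1$ would make $x_1$ and $y$ unbounded.

The next argument follows the antipodal method for nonlinear widths [18]. Put $k=N+4$ and $\mu=1/(18k^2)$. Divide $[2-\Theta,2]$ into $k$ equal intervals $I_1,\dots,I_k$. For $p\in\mathbb R^k$ with $\max_i|p_i|=\mu$, let $f^p$ equal $p_i$ on $I_i$ and zero elsewhere. Let $(x^p,\chi^p)$ be the closed-loop solution with $x(0)=0$ and $f=f^p$.

The map $p\mapsto(x^p(2),\chi^p(2))$ is continuous from the boundary of a cube in $\mathbb R^k$ to $\mathbb R^{k-1}$. By the Borsuk–Ulam theorem, it takes equal values at some pair $p,-p$. Both disturbances vanish afterwards, so
$$x^p(t)=x^{-p}(t),\qquad t\ge2.$$
Exchanging $p$ and $-p$ if necessary, choose $i$ with $p_i=-\mu$. Let $t_*$ be the midpoint of $I_i$, and put $T=t_*+\Theta>2$.

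With $\vartheta=e^{5(t-t_*)}$, consider the invisible motion
$$f^*=1-(1-\vartheta)^2,\qquad x_1^*=\vartheta/2-\vartheta^2/9.$$
It has $|x^*(0)|<e^{-9}$ and $x_1^*(T)=\frac9{16}$, and $-\frac9{16}\le f^*\le1$ on $[0,T]$. Outside $I_i$,
$$|1-\vartheta|\ge1-(2/3)^{1/k}\ge\frac1{3k},$$
so $f^*\le1-2\mu$ there. It follows that $|f^p+(1+\mu)f^*|\le1$ on $[0,T]$.

Adding an invisible motion changes neither $y$ nor the controller state. So $x^p+(1+\mu)x^*$ and $x^{-p}-(1+\mu)x^*$ are both admissible closed-loop motions on $[0,T]$. At time $T$ their first components differ by $\frac98(1+\mu)$. By (16), this is at most $\frac98+4\eta$. Hence $1/(16k^2)\le4\eta$, that is, $N+4\ge1/(8\sqrt\eta)$. ∎

**Remark 1.** Part 2) relies on continuous dependence of the closed-loop state on the disturbance. It does not cover controllers with discontinuous resets, which can pack many digits into one real variable. Sharpness is proved within the class (d); it is not claimed for the particular quadratic $\xi$ of [1].

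## 6. Conclusion

Under assumptions (a)–(d), the minimum-phase and LMI hypotheses of [1] can be replaced by attainability of the upper bound with a margin. With at least two control components, this is enough for a finite-dimensional controller to meet both bounds. If the disturbance channel has no zeros, in particular under state feedback, the order can be bounded independently of the margin $\eta$. In general, order $O(\eta^{-1/2})$ suffices, and a third-order plant shows that this rate is exact for locally Lipschitz controllers. Disturbance channels that have imaginary zeros or are not left invertible are not covered, and efficient computation of the controller remains open.
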